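# The Cost of Linearizing the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that replacing the Gaussian kernel by explicit features, however sparse, cannot polynomially improve the worst-case learning runtime guarantee of the Stochastic Batch Perceptron. Our lower bound matches that guarantee in all three of its parameters. It holds once the input dimension is a large multiple of the logarithm of the inverse margin, and fails in sublogarithmic dimension.

## 1 Introduction

We prove lower bounds for training a Gaussian-kernel Support Vector Machine (SVM) by *linearization*: mapping every example to an explicit feature vector, and passing these vectors to a linear solver. Suppose that some predictor of norm at most $R$ has expected hinge loss at most $\mathcal L^*$. Cotter, Shalev-Shwartz and Srebro (2012) showed that their Stochastic Batch Perceptron (SBP) reaches generalization error $\mathcal L^*+\epsilon$ after

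$$\tilde O\left(A^3\,\frac{R^4}{\epsilon}\right)\ \text{ kernel evaluations},\qquad\text{where } A=\frac{\mathcal L^*+\epsilon}{\epsilon}. \tag{1.1}$$

In an appendix, they compared the SBP experimentally with random Fourier features, charging the latter only for producing the features.

That comparison suggests a way to improve on Equation 1.1 that no black-box lower bound would exclude. A linear solver pays for the *nonzero* features of an example, regardless of the dimension. Hashing and binning produce vectors of enormous dimension with few nonzeros. If such a map preserved the margin, then $R^4$ would drop to $R^2$. The known lower bounds on the dimension of a feature map say nothing about this possibility.

We show that the answer depends on the input dimension $d$. For $d=o(\log R)$, such maps exist. But for every $\zeta>0$, there are problems in dimension $O(\log R)$ with the following property. Any label-independent map into the unit ball with $s$ nonzeros per example, and any weight vector $v$ of hinge loss at most $\mathcal L^*+\epsilon$, satisfy

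$$s\,\|v\|^2\ \ge\ A^2R^{4-\zeta}.$$

Whatever is saved per example is therefore lost in the sample size, and the resulting guarantee is no better than $A^3R^{4-\zeta}/\epsilon$. In high dimension we prove more. Equation 1.1 is then a lower bound, up to logarithmic factors, for reaching hinge loss $\mathcal L^*+\epsilon$ with any solver and weights of any size. This remains true if the labels are used to choose among exponentially many maps.

## 2 Setup and Formulations

We work with the kernel $K(x,x')=\exp(-\|x-x'\|^2/2)$ on $\mathbb R^d$, and view elements $u$ of its Hilbert space as functions. Let $\ell(a)=\max(0,1-a)$ and $\mathcal L(f)=\mathbb E\,\ell(yf(x))$. A distribution is *admissible* if some $u$ has $\|u\|\le R$ and $\mathcal L(u)\le\mathcal L^*$. We assume throughout that

$$R\ge1,\qquad \mathcal L^*\le 1/8,\qquad 0<\epsilon\le3\mathcal L^*,$$

so that $4/3\le A\le1/\epsilon$. We take $\operatorname{sign}(0)=1$.

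A *feature map* $\psi$ sends each point to a real sequence with finitely many nonzero entries. It may be randomized, and need not approximate the kernel or be efficiently computable. With $n$ training examples and $s\ge1$ nonzeros per example, we charge a linearization $ns$. All other computation is free.

Both lower bounds use one family of distributions. Fix integers $b\ge8$, $k\ge1$ and $k'\ge0$, and let $D=b^k$ and $d=b(k+k')$. A point $x$ of the cube $\mathcal X=\{\pm b^{-1/2}\}^{bk}$ consists of $k$ unit vectors $x^1,\dots,x^k\in\mathbb R^b$. Define

$$\chi(x)=x^1\otimes\dots\otimes x^k\in\mathbb R^D,\qquad g(x)=\langle\xi,\chi(x)\rangle,\qquad \xi\sim\mathcal N(0,I_D).$$

We write $\mathbb E_x$ for the average over $\mathcal X$. Then $\|\chi(x)\|=1$, $\mathbb E_x\chi=0$ and $\mathbb E_x\chi\chi^T=I/D$.

Let $q=(\mathcal L^*+2\epsilon)/(1-\rho)$ with $\rho=10^{-4}$, and note that $\epsilon\le q\le\min(1,2A\epsilon)$. A *tag* is a concatenation of $k'$ standard basis vectors of $\mathbb R^b$. Fix $J=\min(b^{k'},\lfloor1/q\rfloor)$ distinct tags.

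- **Points.** Each of the $J$ copies $\mathcal X\times\{z\}$, with $z$ a tag, has mass $q$, spread uniformly. The remaining mass is at the origin.
- **Labels.** One copy, chosen uniformly, is *active*, and we identify it with $\mathcal X$. A point of the active copy with $g(x)<0$ has label $-1$ with probability $1-\rho$. All other labels are $+1$.

The *target* consists of $\xi$ and the choice of active copy. The distribution of the points does not depend on the target, so unlabeled data reveal nothing about it.

Let $\ell_x(a)=\mathbb E[\ell(ya)\mid x]$. We measure a predictor by its *gain* over the constant predictor $1$ on the active copy:

$$\mathcal G(f)=\mathbb E_x\big[\ell_x(1)-\ell_x(f(x))\big].$$

Competing with the kernel predictor requires a gain of order $1/A$:

**Lemma 2.1** (Proof in Appendix A). *There is an absolute constant $C_0\ge1$ such that, if*

$$C_0A^2\le D\le \frac{A^2R^2}{C_0\,e^{k+k'}},$$

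*then with probability at least $0.99$ over $\xi$ the distribution is admissible, and every $f$ satisfies*

$$q\,\mathcal G(f)\ge\epsilon/2+\big(\mathcal L^*+\epsilon-\mathcal L(f)\big).$$

## 3 The Lower Bounds

In this section we bound the gain that is available to a linear predictor on sparse features.

### 3.1 Warmup: Hashing

We begin with an informal calculation. Let $\psi(x)$ indicate which of $B$ equal buckets contains $x$, so that $s=1$. The function $g$ is a polynomial of low degree. Unless the buckets are tiny, its average over a bucket is of order roughly $D^{-1/2}$, whatever the shape of the bucket. The correlation of $\langle v,\psi\rangle$ with $g$ is thus at most about $\|v\|/\sqrt{BD}$.

Far fewer than $D$ buckets cannot express a random element of a $D$-dimensional space. With $B\ge D$, constant correlation requires $\|v\|\gtrsim D$, whereas the kernel needs norm only about $\sqrt D$.

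A general map mixes these two cases. It has a few frequently used coordinates and many rarely used ones. The two groups may take large values that cancel, so we cannot treat them separately.

### 3.2 A Dual Certificate

The subdifferential of $\ell_x$ at $1$ is $[-1,0]$ when $g(x)\ge0$, and $[1-2\rho,1-\rho]$ when $g(x)<0$. Hence, with $\beta_0=1-3\rho/2$,

$$\ell_x(1)-\ell_x(a)\le\beta\,(a-1)\quad\text{for all }a,\quad\text{whenever } |\beta-\beta_0\operatorname{sign}g(x)|\le\rho/2. \tag{3.1}$$

To bound the gain of all $v$ at once, we seek weights $\beta(x)$ in this range that are nearly orthogonal to every feature. The choice $\beta_0\operatorname{sign}g$ is already nearly orthogonal to the rarely used features. We use the remaining freedom of $\rho/2$ to cancel its correlation with the others.

This correction may be too large at a few points, which must be discarded. Discarding them changes the correction that is needed. We resolve the circularity with a fixed point argument.

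**Lemma 3.1** (Proof in Appendix A). *There is an absolute constant $C_1$ with the following property. Let $\psi$ be fixed, with $\|\psi(x)\|\le1$ on $\mathcal X$ and $\mathbb E_x\|\psi(x)\|_1\le\sqrt s$ for some $s\ge1$. Then with probability at least $0.95$ over $\xi$, every $v$ satisfies*

$$\mathcal G(\langle v,\psi\rangle)\le C_1\,\frac{(2e\ln b)^k\sqrt{ds}}{D}\,(1+\|v\|).$$

By Cauchy–Schwarz, a map into the unit ball with $s$ nonzeros on average over $\mathcal X$ meets the $\ell_1$ condition.

### 3.3 Choosing the Parameters

For a large constant $b$, the factors $e^{k+k'}$ and $(2e\ln b)^k$ are small powers of $R$, and the two lemmas combine as follows.

**Theorem 3.2.** *For every $\zeta\in(0,1)$ there is a $C$ such that, if $R\ge C$ and $\epsilon\ge R^{-1/\zeta}$, then the parameters of Section 2 can be chosen with $d\le C\ln R$ so that the following holds.*

*Let $\psi$ be any feature map, independent of the target, with $\|\psi\|\le1$ everywhere and at most $s\ge1$ nonzeros on average over the distribution of the points. With probability at least $0.9$, the distribution is admissible, and every $v$ with $\Delta:=\mathcal L^*+\epsilon-\mathcal L(\langle v,\psi\rangle)\ge0$ satisfies*

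$$s\,\|v\|^2\ \ge\ \left(1+\frac\Delta\epsilon\right)^2A^2R^{4-\zeta}.$$

*Proof.* Let $k'=\lceil\log_b(1/\epsilon)\rceil$, and let $k$ be the largest integer with $C_0e^{k'}(eb)^k\le A^2R^2$. Since $A\le1/\epsilon\le R^{1/\zeta}$, we have $b^k\le R^{2+2/\zeta}$. We may therefore fix $b$, depending only on $\zeta$, so that

$$e^{k'}\le eR^{\zeta/8}\qquad\text{and}\qquad(2e^2\ln b)^k\le R^{\zeta/8}.$$

Then $d=O(\ln R)$, and the maximality of $k$ gives

$$\frac{D}{(2e\ln b)^k}=\frac{(eb)^k}{(2e^2\ln b)^k}\ge\frac{A^2R^{2-\zeta/4}}{C_0e^2b}.$$

For large $R$ we have $k\ge1$ and $D\ge C_0A^2$, so Lemma 2.1 applies.

The $J=\lfloor1/q\rfloor$ copies have total mass at least $1/2$. By Markov's inequality, with probability at least $0.96$ the average number of nonzeros on the active copy is at most $50s$. In this case we apply Lemma 3.1 with $50s$ in place of $s$. The three failure probabilities sum to at most $0.1$.

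If $\Delta\ge0$, then $v$ has hinge loss at most $1/2$, and so $\|v\|\ge1/2$. Using $q\le2A\epsilon$, we obtain

$$\frac{1+\Delta/\epsilon}{4A}\le\mathcal G(\langle v,\psi\rangle)\le\frac{3C_0C_1e^2b\sqrt{50ds}\,\|v\|}{A^2R^{2-\zeta/4}}.$$

Square both sides. For large $R$, the factor $d$ and the constants are together at most $R^{\zeta/2}$. ∎

The map may depend on the distribution of the points and on the unlabeled training sample. The theorem thus covers data-dependent constructions such as Nyström features.

### 3.4 Learning Runtime

We now give the linear solver the same analysis that Cotter et al. (2012, Section 3.5) gave the SBP. To certify error $\mathcal L^*+\epsilon$ from a reference vector $v$ of hinge loss $\mathcal L^*+\epsilon-\Delta$, that analysis uses a sample of size $n=(\mathcal L^*+\epsilon)\|v\|^2/\Delta^2$, up to logarithmic factors. For this $n$, and any choice of $\psi$ and $v$, Theorem 3.2 gives

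$$ns\ \ge\ \frac{\mathcal L^*+\epsilon}{\epsilon^2}\,A^2R^{4-\zeta}=A^3\,\frac{R^{4-\zeta}}{\epsilon}. \tag{3.2}$$

A kernel evaluation takes time $O(\log R)$ on these problems. Up to a factor of $\tilde O(R^\zeta)$, merely writing down the features takes as long as the entire runtime bound of the SBP.

The theorem also applies to the actual output of a regularized solver. The minimizer of $\frac\lambda2\|v\|^2$ plus the empirical hinge loss has $\|v\|^2\le2/\lambda$. Take $\lambda=1/n$, as in the experiments of Cotter et al. without a bias. Then this minimizer cannot have hinge loss at most $\mathcal L^*+\epsilon$ unless $ns\ge A^2R^{4-\zeta}/2$.

### 3.5 Allowing an Arbitrary Solver

A solver might generalize better than the norm of its output suggests. In high dimension we can rule this out too. An *$(n,s)$-method* proceeds as follows:

1. It draws $n$ examples. Without seeing their labels, it prepares a list of at most $2^s$ feature maps, each having at most $s$ nonzeros at every point.
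2. Using the labels in any way, it selects a map $\psi$ from the list, a nondecreasing $\sigma:\mathbb R\to\mathbb R$, and a vector $v$. The vector must vanish on coordinates that are zero for all training examples.
3. It returns $f(x)=\sigma(\langle v,\psi(x)\rangle)$.

The method may be randomized, and may know the distribution of the points. The function $\sigma$ allows a bias, clipping and thresholding. The condition on $v$ holds for every linear combination of training vectors. Without it, one could take $s=1$ by giving each point of the domain its own coordinate.

**Theorem 3.3.** *There are absolute constants $c,C>0$ such that the following holds for $R\ge C$, in any input dimension of at least $A^2R^2$. Suppose that an $(n,s)$-method achieves $\mathcal L(f)\le\mathcal L^*+\epsilon$ on every admissible distribution, either in expectation or with probability $1/2$. Then, with $\Lambda=\ln(500A)$,*

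$$n\ge\frac{c\,AR^2}{\epsilon\,\Lambda^2}\qquad\text{and}\qquad s\ge\frac{c\,A^2R^2}{\Lambda^2(\Lambda+\ln(ns))}.$$

*In particular, $ns=\Omega\big(A^3R^4/(\epsilon\ln^5(R/\epsilon))\big)$.*

The proof turns a sparse predictor into a short conversation between Alice, who holds a test point, and Bob, who holds the target. Such a conversation yields almost no gain:

**Lemma 3.4** (Proof in Appendix A). *There is an absolute constant $c_1>0$ with the following property. Let $k=1$ and $\delta\in(0,1/2)$. Alice holds a uniform $x\in\mathcal X$ and Bob holds $\xi$. They deterministically exchange at most three messages, each with at most $e^a$ possible values, and Alice then outputs $\hat y\in\{\pm1\}$. If $a+\ln(1/\delta)\le c_1D/\ln^2(1/\delta)$, then*

$$\mathbb E\big[\ell_x(1)-\ell_x(\hat y)\big]\le36\delta.$$

*Proof of Theorem 3.3.* Take $k=1$, $k'=0$ and $b=D=\lfloor A^2R^2/(eC_0)\rfloor$, padding the points with zeros. Let $\delta=1/(500A)$. Under either notion of success, Lemma 2.1 gives $\mathbb E\max(\mathcal G(f),0)\ge0.49/(4A)$.

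Let $N$ be the number of training points in $\mathcal X$. By a Chernoff bound, $N\le6qn+\log_2(1/\delta)$ except with probability $\delta$. Also, $\mathcal G\le2$ always. We may therefore fix the training points, the coins of the label noise and the coins of the method so that this bound on $N$ holds and

$$\mathbb E_\xi\max(\mathcal G(f),0)\ge\frac1{10A}.$$

If $t$ is uniform on $[-1,1]$, then $\mathbb E_t\,\ell(y\operatorname{sign}(a-t))\le\ell(ya)$ for all $a$ and $y$. Define $\hat y_\xi=\operatorname{sign}(f-t)$ when $\mathcal G(f)>0$, and $\hat y_\xi\equiv1$ otherwise. For some fixed $t$,

$$\mathbb E_\xi\,\mathcal G(\hat y_\xi)\ge\frac1{10A}=50\delta.$$

Bob can compute $\hat y_\xi$. We give two ways for Alice to evaluate it.

In the first, Bob sends the $N$ labels, and whether $\mathcal G(f)>0$. Alice then simulates the method. Here $a=O(qn+\Lambda)$.

In the second, Bob names $\psi$. Both players now know the at most $ns$ coordinates on which $v$ may be nonzero. Alice says which of these are nonzero in $\psi(x)$, a message with at most $(ns+1)^s$ values. On the set of points that produce this message, $\hat y_\xi$ is an affine threshold function of at most $s$ known features. Such functions have VC dimension at most $s+1$. They therefore have a $\delta$-cover of size $e^{O(s\Lambda)}$ under the uniform distribution on this set (Haussler, 1995). Bob names a member of the cover within $\delta$ of $\hat y_\xi$, and Alice evaluates it. This loses at most $2\delta$ in gain, and $a=O(s(\Lambda+\ln(ns)))$.

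Both protocols gain more than $36\delta$. By Lemma 3.4, both have $a+\Lambda>c_1D/\Lambda^2$. For large $R$, the right side exceeds any fixed multiple of $\Lambda$. The bounds on $n$ and $s$ follow, using $q\le2A\epsilon$. Finally, either $ns\ge A^3R^4/\epsilon$ or $\Lambda+\ln(ns)=O(\ln(R/\epsilon))$, which gives the last claim. ∎

The guarantee of the SBP concerns the 0/1 error, and is strongest when one seeks a constant multiple of $\mathcal L^*$. In this regime our bound holds for the 0/1 error as well.

**Corollary 3.5.** *Let $R\ge C$, and let the input dimension be at least $2R^2$. An $(n,s)$-method that achieves 0/1 error at most $2\mathcal L^*$ with probability $1/2$ on every admissible distribution has $ns=\Omega\big(R^4/(\mathcal L^*\ln^5(R/\mathcal L^*))\big)$.*

*Proof.* Replace $\sigma$ by $\operatorname{sign}\circ\,\sigma$. On success, the hinge loss is then at most $4\mathcal L^*$. Apply Theorem 3.3 with $\epsilon=3\mathcal L^*$. ∎

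### 3.6 Matching Upper Bounds

Both theorems are essentially tight, and the order of the dimension in Theorem 3.2 cannot be reduced.

**Proposition 3.6** (Proof in Appendix B). *On every admissible distribution, stochastic gradient descent reaches expected hinge loss $\mathcal L^*+\epsilon$ from $n=O(AR^2/\epsilon)$ examples, using a data-independent feature map with either*

*(a) $s=O(A^2R^2\ln(R/\epsilon))$, or*

*(b) $s\le C_\zeta^{\,d}(AR)^\zeta$, where $\zeta>0$ is arbitrary and $C_\zeta$ depends only on $\zeta$.*

*In both cases $\|\psi\|\le1$, and the reference vector has norm $O(R)$.*

Part (a) is the standard random projection argument (Balcan et al., 2006). Part (b) uses local expansions, in the spirit of the fast Gauss transform (Greengard and Strain, 1991). As elsewhere, we count features and disregard the time needed to compute them.

## 4 Relationship to Other Work

**Table 1.** Worst-case costs, up to factors of $R^{o(1)}$, when $1/\epsilon$ is polynomial in $R$. The first row counts kernel evaluations, and the others count $ns$.

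| | Overall | $\epsilon=\Theta(\mathcal L^*)$ | Status |
|---|---|---|---|
| SBP | $A^3R^4/\epsilon$ | $R^4/\epsilon$ | upper bound |
| Features, $d=o(\log R)$ | $AR^2/\epsilon$ | $R^2/\epsilon$ | upper bound |
| Features, $d=\omega(\log R)$, norm-based guarantee | $A^3R^4/\epsilon$ | $R^4/\epsilon$ | tight |
| Features, $d\ge A^2R^2$, hinge loss, any solver | $A^3R^4/\epsilon$ | $R^4/\epsilon$ | tight |

### 4.1 Explicit Feature Maps

Our bounds apply to Fourier and binning features (Rahimi and Recht, 2007), to Nyström features (Williams and Seeger, 2001), and to Taylor features (Cotter et al., 2011), as well as to any concatenation of them. Cotter et al. (2011) advocated judging a map by its computational cost instead of its dimension, and we follow them. Fast transforms bring the time per random feature down to nearly constant (Mahabadi et al., 2026). Our results limit the remaining factor, which is the number of features.

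### 4.2 Dimension and Margin Complexity

The closest earlier results are lower bounds that hold for all embeddings. Ben-David et al. (2002) bounded the dimension and margin of exact embeddings. Kamath et al. (2020) extended these notions to randomized, approximate and distribution-dependent embeddings, and also distinguished norm-based guarantees from actual performance. Hsu (2025) gives a short dimension argument for the squared loss.

These works bound the dimension or the norm, each on its own. For the class studied here, at constant accuracy, neither the dimension nor the squared norm need exceed $\tilde O(R^2)$. Such bounds are consistent with $s=1$ and a total cost of $R^2$. Reaching $R^4$ requires a bound that involves the sparsity.

### 4.3 Lower Bounds for Kernel Computations

Cesa-Bianchi et al. (2015) proved lower bounds for learners that read few entries of the kernel matrix, or that replace it by a matrix of low rank. Fernández et al. (2019) proved nearly tight query bounds for kernel ridge regression. A sparse feature map need not query the kernel, and its Gram matrix may have full rank, so neither model contains it. Backurs et al. (2017) treat general algorithms, but their results are conditional and require very high accuracy.

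### 4.4 Hashing and Communication

Fourier analysis on the cube is an established tool for lower bounds on locality-sensitive hashing (Motwani et al., 2007; O'Donnell et al., 2014). Our use of hypercontractivity for rarely used features is in this tradition. The certificate of Section 3.2 extends it to real-valued features with arbitrary frequencies of use, and to the hinge loss.

The passage from sparse access to communication follows Miltersen et al. (1998). Lemma 3.4 is a relative of the Gap-Hamming lower bounds, and the idea of eliminating messages by concentration of measure is due to Brody et al. (2010). We use a coupling form of this idea in which the dependence on the gain is only logarithmic. This is what yields the full factor $A^3$.

## 5 Summary and Discussion

For the Gaussian kernel, sparse features reduce the exponent of $R$ from four to two in sublogarithmic dimension. In superlogarithmic dimension, they give no polynomial improvement over the guarantee of the SBP. These results concern linearization only. They do not bound arbitrary algorithms, and do not address the black-box question posed by Cotter et al. (2012).

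The two lower bounds have complementary limitations. Theorem 3.2 has short inputs and counts the average sparsity, but involves the norm of $v$. Theorem 3.3 involves no norm, but has long inputs and charges each example the maximum sparsity.

It remains open whether the norm can be removed in logarithmic dimension. Consider a data structure that stores linear forms in $\xi$, and recovers each $g(x)$ as a linear combination of $s$ of them. This is a feature map with $s$ nonzeros. A norm-free bound for our family would therefore be a polynomial lower bound for linear data structures, on an explicit problem with polynomially many queries. Dvir et al. (2019) showed that far weaker bounds of this kind already have strong consequences for matrix rigidity.

## A Proofs of Lemmas 2.1, 3.1 and 3.4

For $x,x'\in\mathcal X$, the variables $g(x)$ and $g(x')$ are standard Gaussians with correlation $\kappa=\langle\chi(x),\chi(x')\rangle$. If $F$ has orthonormal Hermite coefficients $\hat F_i$, then

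$$\operatorname{Cov}_\xi\big(F(g(x)),F(g(x'))\big)=\sum_{i\ge1}\hat F_i^{\,2}\kappa^i. \tag{A.1}$$

### A.1 Proof of Lemma 2.1

Let $\eta=140/A\le105$. Let $P(z)$ be the product of the $k'$ coordinates at which the active tag equals one. Thus $P$ is $1$ on the active tag and $0$ on the others. Define

$$u(x,z)=e^{(k+k'-\|x\|^2-\|z\|^2)/2}\,\big(1+\eta P(z)g(x)\big).$$

Distinct multilinear monomials, multiplied by $e^{-(\|x\|^2+\|z\|^2)/2}$, are orthonormal in the Hilbert space of $K$ (Steinwart et al., 2006). Hence

$$\|u\|^2=e^{k+k'}(1+\eta^2\|\xi\|^2).$$

The function $u$ equals $1$ on the inactive copies, is at least $1$ at the origin, and equals $1+\eta g$ on the active copy. It suffers loss only at active points with $g(x)=-Z<0$, where

$$\ell_x(u)=(1-\rho)(2-\eta Z)_++\rho\eta Z.$$

For fixed $x$ this case has probability $1/2$, and $Z$ is then half-normal. Its mean and its density are at most $1$. In particular it stochastically dominates a uniform variable on $[0,1]$, so

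$$\mathbb E(2-\eta Z)_+\le\int_0^1(2-\eta t)_+\,dt\le\frac8{4+\eta}.$$

It follows that

$$\mathbb E_\xi\mathcal L(u)\le q\left(\frac{4(1-\rho)}{4+\eta}+\frac{\rho\eta}2\right)\le\frac{8q(1-\rho)}{8+\eta}=\frac{(A+1)\epsilon}{1+17.5/A}\le\left(A-\frac76\right)\epsilon=\mathcal L^*-\frac\epsilon6.$$

The second inequality uses $\eta\le105$ and $\rho=10^{-4}$. The last uses $A\ge4/3$. For the constant predictor, $\mathbb E_\xi\mathcal L(1)=q(1-\rho)=\mathcal L^*+2\epsilon$.

Both $\mathcal L(u)$ and $\mathcal L(1)$ have the form $q\,\mathbb E_xF(g(x))$, where the Gaussian variance of $F$ is bounded by an absolute constant. We have $\mathbb E_{x,x'}\kappa=0$, and $\mathbb E_{x,x'}|\kappa|^i\le\mathbb E_{x,x'}\kappa^2=1/D$ for $i\ge2$. By Equation A.1, both losses have variance $O(q^2/D)=O(\epsilon^2/C_0)$.

For large $C_0$, Chebyshev's inequality shows that, with probability at least $0.99$,

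$$\mathcal L(u)\le\mathcal L^*,\qquad\mathcal L(1)\ge\mathcal L^*+3\epsilon/2,\qquad\|\xi\|^2\le2D.$$

The last of these gives $\|u\|^2\le C_0e^{k+k'}D/A^2\le R^2$. Finally, the constant predictor has no loss outside the active copy, so $q\,\mathcal G(f)\ge\mathcal L(1)-\mathcal L(f)$. ∎

### A.2 Proof of Lemma 3.1

Set

$$r=2\ln b,\qquad W=(er)^k,\qquad\tau=\frac{\rho}{4\sqrt d},\qquad\theta=\frac{\tau^2}W,$$

and note that $D^{2/r}=e^k$. By hypercontractivity (O'Donnell, 2014, Theorem 9.21), the $L^r$ norm of a polynomial of degree $k$ on the cube is at most $(r-1)^{k/2}$ times its $L^2$ norm. Thus

$$\big(\mathbb E_x|\langle w,\chi(x)\rangle|^r\big)^{2/r}\le r^k\|w\|^2/D\qquad\text{for all }w\in\mathbb R^D. \tag{A.2}$$

Let $\bar\psi=(\psi,1)$ and $\bar v=(v,-1)$, so that $\langle v,\psi\rangle-1=\langle\bar v,\bar\psi\rangle$. Put $p_j=\mathbb E_x|\bar\psi_j|$. Then $\sum_jp_j\le2\sqrt s$. Call a coordinate *heavy* if $p_j>2\sqrt s/(\theta D)$, and *light* otherwise. There are at most $\theta D$ heavy coordinates.

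**The fixed point.** For $\mu\in[0,1]^{\mathcal X}$, define

$$m_j=\mathbb E_x[\mu\bar\psi_j\chi],\qquad M=\sum_{j\text{ heavy}}m_jm_j^T,\qquad Q=M(M+D^{-3}I)^{-1}.$$

The matrix $Q$ depends continuously on $\mu$, satisfies $0\preceq Q\preceq I$, and has rank at most $\theta D$. By Brouwer's theorem, some $\mu$ satisfies

$$\mu(x)=\big(1-(\|Q\chi(x)\|/\tau)^r\big)_+\qquad\text{for all }x\in\mathcal X.$$

Fix this $\mu$, which does not depend on $\xi$. Applying Equation A.2 to the rows of $Q$, and the triangle inequality in $L^{r/2}$, gives

$$\big(\mathbb E_x\|Q\chi\|^r\big)^{2/r}\le r^k\operatorname{tr}(Q^2)/D\le r^k\theta.$$

Therefore

$$\mathbb E_x(1-\mu)\le(r^k\theta/\tau^2)^{r/2}=e^{-kr/2}=1/D. \tag{A.3}$$

**The certificate.** Let $h(x)=\langle\xi,Q\chi(x)\rangle$. Wherever $\mu(x)>0$, this Gaussian has variance below $\tau^2$. A union bound shows that $|h|\le\rho/2$ at all such points, except with probability $2^{d+1}e^{-2d}\le0.01$. On this event, the weights

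$$\beta=\beta_0\big(\operatorname{sign}g-\sqrt{2/\pi}\,h\big)$$

satisfy Equation 3.1 wherever $\mu>0$. We also always have $\ell_x(1)-\ell_x(a)\le2$. Mixing these two bounds with weights $\mu$ and $1-\mu$, and using Equation A.3, we find that every $v$ satisfies

$$\mathcal G(\langle v,\psi\rangle)\le\frac2D+(1+\|v\|)\,\|G\|,\qquad\text{where } G=\mathbb E_x[\mu\beta\bar\psi]. \tag{A.4}$$

Let $F(t)=\operatorname{sign}t-\sqrt{2/\pi}\,t$. Then $G=\beta_0(\sqrt{2/\pi}\,G'+G'')$, where

$$G'_j=\langle\xi,(I-Q)m_j\rangle,\qquad G''_j=\mathbb E_x[\mu\bar\psi_jF(g)].$$

**The linear part.** We have $\mathbb E\|G'\|^2=\sum_j\|(I-Q)m_j\|^2$. The heavy coordinates contribute

$$\operatorname{tr}\big(D^{-6}M(M+D^{-3}I)^{-2}\big)\le D\cdot D^{-3}=D^{-2}.$$

Since $|\bar\psi_j|\le1$, Hölder's inequality and Equation A.2 give $\|m_j\|^2\le p_j^{2-2/r}r^k/D$. The light coordinates therefore contribute at most

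$$\frac{r^k}D\cdot2\sqrt s\left(\frac{2\sqrt s}{\theta D}\right)^{1-2/r}\le\frac{4s\,r^kD^{2/r}}{\theta D^2}=\frac{4sW^2}{\tau^2D^2}.$$

**The nonlinear part.** The function $F$ is odd and orthogonal to $t$, so its Hermite coefficients of degree below three vanish. The squares of the others sum to at most one.

Let $S_1,S_2,\dots$ be independent random sets, each containing one uniformly chosen coordinate from each of the $k$ blocks. Expanding $\kappa^i$ shows that, for any function $\varphi$ on the cube with Fourier coefficients $\hat\varphi(T)$,

$$\mathbb E_{x,x'}[\varphi(x)\varphi(x')\kappa^i]=\sum_T\Pr[S_1\triangle\cdots\triangle S_i=T]\;\hat\varphi(T)^2.$$

Within one block, the symmetric difference of three uniform coordinates is a given singleton with probability $(3b-2)/b^3$, and a given triple with probability $6/b^3$. Both are at most $3/b^2$. The probabilities in the sum are thus at most $3^k/D^2$ for $i=3$. The same holds for $i>3$, by conditioning on $S_4,\dots,S_i$. Equation A.1 and Parseval's identity give

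$$\mathbb E\|G''\|^2\le\frac{3^k}{D^2}\,\mathbb E_x\|\bar\psi\|^2\le\frac{2\cdot3^k}{D^2}.$$

Altogether, $\mathbb E\|G\|^2=O(dsW^2/D^2)$. By Markov's inequality, $\|G\|^2\le25\,\mathbb E\|G\|^2$ with probability at least $0.96$. Substituting into Equation A.4 proves the lemma. ∎

### A.3 Proof of Lemma 3.4

Let $\gamma$ denote either the uniform law on $\mathcal X$ with the Hamming distance, or $\mathcal N(0,I_D)$ with the Euclidean distance. We call these the *standard* laws. Write $S_t$ for the closed $t$-neighborhood of a closed set $S$. We use two classical facts.

- *Concentration.* The product $\gamma(S)(1-\gamma(S_t))$ is at most $e^{-t^2/D}$ on the cube (Talagrand, 1995), and at most $e^{-t^2/4}$ for the Gaussian (Maurey, 1991).
- *Coupling* (Strassen, 1965). If a probability measure $\nu$ satisfies $\nu(S)\le\gamma(S_t)+\delta$ for all closed $S$, then $\nu$ and $\gamma$ have a coupling under which the distance exceeds $t$ with probability at most $\delta$.

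Let $a'=a+2\ln(1/\delta)$. Take $t=\sqrt{2a'D}$ on the cube, and $t=\sqrt{8a'}$ for the Gaussian. Suppose that $\nu$ has density at most $e^a/\delta$ with respect to $\gamma$. If $\nu(S)>\delta$, then $\gamma(S)>e^{-a'}$, and so $\gamma(S_t)\ge1-e^{-a'}\ge1-\delta$. Every such $\nu$ therefore has the coupling above.

For the analysis, we give Alice a surrogate $\tilde x$ and Bob a surrogate $\tilde\xi$, initially equal to $x$ and $\xi$. We maintain the following invariant. *Given the messages so far, Alice's variables are independent of Bob's, and both current surrogates have their standard laws.*

Suppose that a player sends a message. Conditioning on it preserves the independence, and leaves the law of the other player's variables unchanged. Except with probability $\delta$, the value sent had conditional probability at least $\delta e^{-a}$. In that case the sender's surrogate now has density at most $e^a/\delta$. The sender uses the coupling, with private randomness, to move it to a new surrogate having the standard law. In the exceptional case, the sender draws a fresh standard surrogate. This restores the invariant, and the surrogate moves by more than $t$ with probability at most $2\delta$.

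Now consider the change in $\langle\tilde\xi,\tilde x\rangle$ caused by a move of length at most $t$. Given the messages and the move, the other player's surrogate is standard.

- If Alice moves, the change is a centered Gaussian of variance at most $4t/D=4\sqrt{2a'/D}$.
- If Bob moves, it is a Rademacher sum whose squared coefficients add up to at most $t^2/D=8a'/D$.

By hypothesis, both quantities are $O(\sqrt{c_1}/\ln(1/\delta))$. For small enough $c_1$, the sub-Gaussian tail bound shows that the change exceeds $\rho/3$ in absolute value with probability at most $\delta$.

Let $\tilde g=\langle\tilde\xi,\tilde x\rangle$ after the last message. We have shown that $\Pr[|\tilde g-g(x)|>\rho]\le9\delta$. By the invariant, $\tilde g$ is a standard Gaussian given the messages and all of Alice's variables. It is thus independent of $\hat y$. Since

$$\ell_x(1)-\ell_x(-1)=4(1-\rho)\mathbf 1[g(x)<0]-2,$$

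we conclude that

$$\mathbb E[\ell_x(1)-\ell_x(\hat y)]\le\Pr[\hat y=-1]\,\big(4(1-\rho)\Pr[\tilde g<\rho]-2\big)+36\delta.$$

The first term is nonpositive, because $\Pr[\tilde g<\rho]\le(1+\rho)/2$. ∎

## B Proof of Proposition 3.6

It suffices to reach loss $\mathcal L^*+O(\epsilon)$, and then rescale $\epsilon$. Let $u$ witness admissibility, and put $\alpha=1+1/A\le2$. Note that $\alpha\mathcal L^*\le\mathcal L^*+\epsilon$, and that

$$|f(x)-\alpha u(x)|\le1/A\quad\Longrightarrow\quad\ell(yf(x))\le\alpha\,\ell(yu(x)). \tag{B.1}$$

**The solver.** Suppose that $\|\psi\|\le1$, and let $v$ be a reference vector. Start from $w=0$, and add $y\psi(x)/A$ to $w$ whenever $y\langle w,\psi(x)\rangle<1$. Let $\ell_t$ and $\ell_t^*$ be the losses of $w$ and $v$ on the $t$-th example. An update increases $\|w-\alpha v\|^2$ by at most

$$\frac2A\big(1-\ell_t-\alpha(1-\ell_t^*)\big)+\frac1{A^2}\le\frac2A(\alpha\ell_t^*-\ell_t).$$

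The final bound also holds when there is no update. Summing over $t$ and using convexity, the average iterate has expected hinge loss at most

$$\alpha\,\mathcal L(\langle v,\psi\rangle)+2A\|v\|^2/n.$$

It remains to construct $\psi$ and $v$ with $\|v\|=O(R)$ and expected loss $\mathcal L^*+O(\epsilon)$.

**Part (a).** Let $\Phi$ be the feature map of $K$, and let $\Gamma$ consist of $s$ independent standard Gaussian linear functionals on its Hilbert space, scaled by $s^{-1/2}$. Set $\psi(x)=\Gamma\Phi(x)/2$, replaced by zero if its norm exceeds one. Set $v=2\alpha\Gamma u$, replaced by zero if $\|\Gamma u\|>2R$.

Take $s=O(A^2R^2\ln(R/\epsilon))$ and fix $x$. By the Johnson–Lindenstrauss bound, except with probability $\epsilon/R$, neither replacement occurs and $|\langle\Gamma u,\Gamma\Phi(x)\rangle-u(x)|\le1/(2A)$. Equation B.1 then applies. In the exceptional case the loss is at most $9R$, which contributes at most $9\epsilon$.

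**Part (b).** Choose a smooth function $\vartheta$, supported inside $(-1,1)$, with $\sum_{i\in\mathbb Z}\vartheta(z-i)^2=1$. Let $(e_j)$ be the real trigonometric orthonormal basis of $L^2[-1,1]$. For $t\in\mathbb R$, define

$$\phi_{ij}(t)=(2/\pi)^{1/4}\int e^{-(z-t)^2}\,\vartheta(z-i)\,e_j(z-i)\,dz.$$

Applying Parseval's identity for each $i$, and summing over $i$, gives

$$\langle\phi(t),\phi(t')\rangle=\sqrt{2/\pi}\int e^{-(z-t)^2-(z-t')^2}dz=e^{-(t-t')^2/2}.$$

Repeated integration by parts shows that $\phi_{ij}(t)$ decays faster than any power of $(1+|j|)(1+|i-t|)$, uniformly in $t$. Hence, for each $p\in(0,1]$, there is a $B_p\ge1$ such that $\sum_{i,j}|\phi_{ij}(t)|^p\le B_p$ for all $t$.

The tensor product $\Phi(x)=\phi(x_1)\otimes\dots\otimes\phi(x_d)$ is a feature map for $K$, and satisfies $\sum_m|\Phi_m(x)|^p\le B_p^d$. Let $\psi(x)$ retain its entries of magnitude at least $\tau=B_p^{-d}(2AR)^{-2}$. The number of these is at most

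$$B_p^d\,\tau^{-p}\le B_p^{2d}(2AR)^{2p}.$$

The discarded entries have squared norm at most $B_p^d\tau^{2-p}\le(2AR)^{-2}$. Write $u=\langle u',\Phi\rangle$ with $\|u'\|\le R$, and take $v=\alpha u'$. Then Equation B.1 applies at every $x$. Choosing $p=\min(1,\zeta/2)$ completes the proof. ∎
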